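\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title[Sharp bounds on the Pitman nearness gain]{Sharp bounds on the generalized Pitman nearness gain in estimation of two ordered location/scale parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}

We ask by how much the unrestricted Pitman nearest equivariant estimator of one of two ordered location/scale parameters can be improved under the generalized Pitman nearness (GPN) criterion. The gain of a competitor is its GPN minus $1/2$, and we study the gains that can be guaranteed as a function of the difference (log ratio) of the parameters. In every bivariate model with a density, the truncation method of Garg and Misra gains at most $1/4$. Under a condition that holds, in particular, whenever the two observations are independent, we find the supremum over all estimators of the gain of any prescribed shape. It is the same for all strictly bowl-shaped losses, and the gain from truncation can be multiplied everywhere by any factor less than $2$. The constants $1/4$ and $2$ are sharp. For independent observations, the supremum of the area under the gain curve is the mean absolute (log) error of the unrestricted estimator. Under a single crossing condition the order restriction turns out to be unnecessary: any gain guaranteed on the restricted space is matched, up to a factor arbitrarily close to one, by an estimator that is an improvement on the whole unrestricted space. This can fail without single crossing.

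\medskip\noindent\textbf{Keywords:} Generalized Pitman Nearness (GPN) Criterion; Location equivariant estimator; Restricted Parameter Space; Scale equivariant estimator; Sharp bound; Truncation.

\section{\textbf{Introduction}}

Order restrictions on parameters are often dictated by the design of an experiment. For instance, when a component is tested at two stress levels, its typical lifetime at the higher level should not exceed that at the lower one. Estimation under such restrictions is surveyed by Robertson et al. (1988) and van Eeden (2006). Much of this literature starts from the best estimator for the unrestricted problem and uses the restriction to lower its risk. When that estimator is admissible the restriction is indispensable, because a lower risk on the restricted space must then be paid for outside it.

Pitman (1937) proposed to compare two estimators through the probability that one is nearer to the estimand than the other. The version with a general loss function, the generalized Pitman nearness (GPN) criterion, is discussed by Rao et al. (1986) and Keating et al. (1993). Ghosh and Sen (1989), Nayak (1990) and Kubokawa (1991) showed that, in unrestricted location and scale problems, a median unbiased estimator is best among the equivariant ones. It is called the Pitman nearest location (scale) equivariant estimator, or PNLEE (PNSEE).

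For two ordered parameters, Pitman nearness comparisons in normal and gamma models were made by Gupta and Singh (1992), Ma and Liu (2014) and Chang et al. (2017), among others. Garg and Misra (2022) treated a general bivariate model with a general loss. They improve an equivariant estimator by truncating it at the bounds which the order restriction puts on a conditional median. Patra et al. (2024) and Mondal and Patra (2026) use the same argument in problems with further nuisance parameters. These theorems assert that a GPN exceeds $1/2$, and do not say by how much. In the simulations of Garg and Misra, the GPN relative to the PNLEE/PNSEE never rises appreciably above $0.75$, and it often falls quickly as the parameters separate.

Another line of work shows that a median unbiased estimator of a single location parameter can be beaten, in Pitman's sense, by shrinking it slightly towards a point. For a normal mean this is due to Salem and David in 1973 (see Yoo (1993)) and to Efron (1975). David and Salem (1991) and Yoo and David (1995) extended the construction to other distributions and losses, and Robert et al. (1993) discuss paradoxes of the criterion. We borrow the idea of small corrections from this work. We are not aware of an earlier determination of the largest attainable GPN for ordered parameters.

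In this paper we find how far the improvements of Garg and Misra over the PNLEE/PNSEE can be raised, and how much they owe to the order restriction. Call the GPN relative to the PNLEE, minus $1/2$, the \emph{gain}. We consider gains guaranteed as a function of $\lambda=\theta_2-\theta_1\ge0$, and for location parameters we prove the following.

\begin{enumerate}
\item[(i)] In every model and for every loss, truncation gives a GPN of at most $3/4$. The constant is sharp (Theorem 3.2.1).
\item[(ii)] Suppose that condition (C1) of Section 2 holds. It does so if $X_1$ and $X_2$ are independent, and also if $X_2-X_1$ is integrable and has non-zero covariance with the sign of the error of the PNLEE. Then the supremum, over all estimators, of the gain of any prescribed shape is given by a formula that does not involve the loss (Theorem 3.1.2). The gain from truncation can be multiplied, at all $\lambda\geq 0$ at once, by any factor less than $2$, and in general by no factor greater than $2$ (Theorem 3.2.1).
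\item[(iii)] For independent observations, the supremum of the area under the gain curve is the mean absolute error $B$ of the PNLEE, whatever the law of the other observation. If $B<\infty$, the best margin that can be kept up throughout $0\le\lambda\le L$ is asymptotic to $B/L$ (Corollary 3.1.2).
\item[(iv)] Suppose that the single crossing condition (C3) holds. It covers all the examples of Garg and Misra, except one normal case in which no gain can be guaranteed. Then every gain guaranteed under $\theta_1\le\theta_2$ is matched, up to a factor arbitrarily close to one, by an estimator that also beats the PNLEE when $\theta_1>\theta_2$ (Theorem 3.3.1). Without (C3) this may fail (Example 3.3.1).
\end{enumerate}

The main step is Theorem 3.1.1, which turns the gain of an infinitesimal correction into that of an actual estimator, for all $\lambda$ and all losses simultaneously. Beyond (C1), it needs no assumption on the smoothness, support or tails of the density.

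All our comparisons are with the PNLEE/PNSEE. Since the criterion is not transitive, the estimator with the larger gain need not win a direct comparison. Moreover, the nearly optimal estimators that we construct make only small corrections. Our results therefore describe the limits of the criterion, and are not a recommendation to use these estimators.

Section 2 collects notations and preliminary results. Sections 3.1, 3.2 and 3.3 deal, respectively, with the largest gain, the gain from truncation and the role of the order restriction, for location parameters. Scale parameters are treated in Section 4, and Section 5 sets the bounds beside the simulations of Garg and Misra.

\section{\textbf{Notations, Definitions and Preliminary Results}}

Let $\mathbf X=(X_1,X_2)$ have the Lebesgue p.d.f. $f(x_1-\theta_1,x_2-\theta_2)$, where $f$ is known and $\bth=(\theta_1,\theta_2)\in\Re^2$. The restricted parameter space is $\Theta_0=\{\bth:\theta_1\le\theta_2\}$. Fix $i\in\{1,2\}$; the estimand is $\theta_i$. Put $Z_j=X_j-\theta_j$ and let $m$ be a median of $Z_i$. The PNLEE is $\delta_0=X_i-m$. We write
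\[
U=Z_i-m,\qquad T=Z_2-Z_1,\qquad \lambda=\theta_2-\theta_1,\qquad D=X_2-X_1=T+\lambda .
\]
An estimator is a Borel function of $\mathbf X$. It is \emph{equivariant} (under common shifts of $X_1$ and $X_2$) if it has the form $\delta_\phi=\delta_0-\phi(D)$. A \emph{general loss} is a loss $W(a-\theta_i)$, where $W:\Re\to[0,\infty)$ vanishes at $0$, decreases strictly on $(-\infty,0)$ and increases strictly on $(0,\infty)$. We take $\sgn 0=0$.

\head{Definition 2.1.} The GPN of $\delta$ relative to $\delta_0$ is
\[
P_{\bth}[W(\delta-\theta_i)<W(\delta_0-\theta_i)]+\tfrac12P_{\bth}[W(\delta-\theta_i)=W(\delta_0-\theta_i)].
\]
The \emph{gain} of $\delta$ is this quantity minus $1/2$, that is,
\[
\Delta_W(\delta;\bth)=\tfrac12E_{\bth}\sgn\{W(\delta_0-\theta_i)-W(\delta-\theta_i)\}.
\]
We call $\delta$ \emph{nearer} than $\delta_0$ on a set of parameters if its gain is non-negative on that set and positive somewhere on it. The gain of an equivariant estimator depends only on $\lambda$, and is written $\Delta_W(\delta;\lambda)$.

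\head{Definition 2.2.} Let $g:[0,\infty)\to[0,\infty)$. An estimator $\delta$, equivariant or not, \emph{guarantees} $g$ under $W$ if $\Delta_W(\delta;\bth)\ge g(\theta_2-\theta_1)$ for all $\bth\in\Theta_0$. For $g\not\equiv0$, put
\[
V_W(g)=\sup\{c\ge0:\ \text{some estimator guarantees } cg \text{ under } W\}.
\]

\head{Definition 2.3.} An \emph{unrestricted improvement} is an equivariant estimator $\delta$ with $\Delta_W(\delta;\lambda)>0$ for every $\lambda\in\Re$ and every general loss $W$.

\medskip
Let $p(u,t)$ be the p.d.f. of $(U,T)$, and let $\mathcal T=\{t:0<\int p(u,t)\,du<\infty\}$. For $t\in\mathcal T$, let $M(t)$ be a median of the conditional distribution of $U$ given $T=t$, and put $k(t)=\int\sgn(u)\,p(u,t)\,du$. Outside $\mathcal T$ put $k=0$. Then $\int k=0$, $\|k\|_1\le1$ and, on $\mathcal T$,
\begin{equation}\label{Mk}
M(t)\ge0\ \Rightarrow\ k(t)\ge0,\qquad\qquad M(t)\le0\ \Rightarrow\ k(t)\le0 .
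\end{equation}
Define
\[
K(t)=\int_{-\infty}^tk=E[\sgn(U)\,I(T\le t)],\qquad K^*=\max|K|,\qquad B=\int|K|\le\infty .
\]
The function $K$ is continuous and vanishes at $\pm\infty$.

Let $\mathcal S$ be the set of Borel functions $s:\Re\to[-1,1]$. For any bounded Borel function $s$, put
\[
A_s(\lambda)=\tfrac12E[s(T+\lambda)\sgn U]=\tfrac12\int s(t)\,k(t-\lambda)\,dt,\qquad\lambda\in\Re .
\]
Each $A_s$ is continuous. The map $s\mapsto A_s$ is linear, commutes with translations and sends constants to zero. If $\mu$ is a signed measure of total variation at most $1$, then $s_\mu(t)=\int\sgn(a-t)\,\mu(da)$ belongs to $\mathcal S$. Fubini's theorem gives
\begin{equation}\label{mu}
A_{s_\mu}(\lambda)=\int K(a-\lambda)\,\mu(da)
\end{equation}
and, for $s\in\mathcal S$ and $a<b$,
\begin{equation}\label{area}
\int_a^bA_s(\lambda)\,d\lambda=\tfrac12\int s(t)\{K(t-a)-K(t-b)\}\,dt\le B .
\end{equation}

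We use three conditions on the model.
\begin{enumerate}
\item[(C1)] For some $s_0\in\mathcal S$, $A_{s_0}$ is non-negative on $\Re$ and not identically zero.
\item[(C2)] $K\not\equiv0$, and $K$ does not change sign.
\item[(C3)] (Single crossing.) $K\not\equiv0$ and, for some $t_0$, the function $(t_0-t)k(t)$ is a.e. non-negative or a.e. non-positive.
\end{enumerate}
Under (C3), the function $|K|$ is unimodal, the possible values of $t_0$ are its maximizers, and
\begin{equation}\label{peak}
|K(t_0)|=K^*=\tfrac12\|k\|_1 .
\end{equation}
We always take $t_0$ to be the largest maximizer. Clearly (C3) implies (C2), and (C2) implies (C1) by \eqref{mu}. The family $\{A_s:s\in\mathcal S\}$ is unchanged when $k$ is replaced by $-k$. Under (C2) we may therefore assume $K\ge0$ in any argument that involves only this family.

We shall need the following consequence of a theorem of Pr\'ekopa (1973).

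\head{Proposition 2.1.} The convolution of two integrable log-concave functions on $\Re$ is log-concave. If a distribution function $F$ has a log-concave density, then $F$ and $1-F$ are log-concave.

\head{Lemma 2.1.} (a) If $M$ is monotone on $\mathcal T$ and $K\not\equiv0$, then (C3) holds.

\noindent(b) If $Z_1$ and $Z_2$ are independent, then (C2) holds and $B=E|Z_i-m|$. If, moreover, both have log-concave densities, then $|K|$ is log-concave and (C3) holds.

\begin{proof}
(a) Since $\int k=0$ and $K\not\equiv0$, the function $k$ takes both signs. By \eqref{Mk}, the sets $\{M>0\}$ and $\{M<0\}$ are non-empty, and any point separating them has the property required in (C3).

(b) Let $F$ be the distribution function of $Z_i$ and let $H=\min\{F,1-F\}$. For every $z$,
\[
E[\sgn(U)I(Z_i\ge z)]=H(z)=-E[\sgn(U)I(Z_i\le z)].
\]
Conditioning on the other variable, we get
\begin{equation}\label{indep}
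K(t)=E\,H(Z_2-t)\ \text{ if } i=1,\qquad K(t)=-E\,H(Z_1+t)\ \text{ if } i=2 .
\end{equation}
So $K$ has constant sign and $B=\int H=E|Z_i-m|>0$. In the log-concave case, Proposition 2.1 shows that $H$, and then $|K|$, is log-concave. Hence $|K|$ is unimodal, which gives (C3).
\end{proof}

The monotonicity in (a) is the conclusion of Lemmas 3.1.1 and 3.2.1 of Garg and Misra (2022), whose conditional median $m^{(i)}_\lambda(t)$ equals $m+M(t-\lambda)$.

\section{\textbf{Attainable Gains for Restricted Location Parameters}}

The first two lemmas hold in every model. They show that the gain is bounded by a quantity which depends only on the direction in which $\delta_0$ is corrected. An event such as $\{0<u/c<1\}$ is understood to be empty when $c=0$.

\head{Lemma 3.1.} For every general loss $W$, every $u\ne0$ and every $c\in\Re$,
\[
\sgn(cu)-2I(0<u/c<1)\ \le\ \sgn\{W(u)-W(u-c)\}\ \le\ \sgn(cu).
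\]
Consequently, for every $\phi$ and every $\lambda\in\Re$,
\begin{equation}\label{sand}
A_{\sgn\phi}(\lambda)-P\Big[0<\frac{U}{\phi(T+\lambda)}<1\Big]\ \le\ \Delta_W(\delta_\phi;\lambda)\ \le\ A_{\sgn\phi}(\lambda).
\end{equation}

\begin{proof}
If $c=0$, all three terms vanish. If $cu<0$, then $u-c$ lies on the same side of $0$ as $u$ and farther out, so all three equal $-1$. If $u/c\ge1$, then $u-c$ is $0$ or lies strictly between $0$ and $u$, so all three equal $1$. If $0<u/c<1$, the outer terms are $-1$ and $1$. Taking expectations gives \eqref{sand}.
\end{proof}

The next lemma uses the averaging argument of the Hunt--Stein theorem.

\head{Lemma 3.2.} For every estimator $\delta$ there is $s\in\mathcal S$ such that, for every general loss $W$ and every $\lambda\in\Re$,
\[
\inf\{\Delta_W(\delta;\bth):\theta_2-\theta_1=\lambda\}\le A_s(\lambda).
\]

\begin{proof}
The map $\mathbf X\mapsto(\delta_0,D)$ is an affine bijection, so we may write $\sgn(\delta_0-\delta)=S(\delta_0,D)$. By Lemma 3.1,
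\[
\Delta_W(\delta;\bth)\le\tfrac12E[S(\theta_i+U,\lambda+T)\sgn U].
\]
Put $s_n(t)=\frac1{2n}\int_{-n}^nS(y,t)\,dy$. Replacing $S(y,t)$ by $S(y+u,t)$ changes this average by at most $\min\{2,|u|/n\}$. Averaging over $\theta_i\in[-n,n]$ with $\lambda$ fixed, we see that the infimum is at most
\[
A_{s_n}(\lambda)+\tfrac12E\min\{2,|U|/n\}.
\]
The second term tends to $0$. A subsequence of $(s_n)$ converges weak$^*$ in $L^\infty(\Re)$ to some $s\in\mathcal S$. Since $k\in L^1$, we have $A_{s_n}(\lambda)\to A_s(\lambda)$ along this subsequence, for every $\lambda$.
\end{proof}

For $q:\Re\to[0,\infty]$, put $\|q\|_*=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}q$. This quantity is countably subadditive and invariant under integer translations. The third lemma will let us make up for any error that is small in this sense.

\head{Lemma 3.3.} Suppose that (C1) holds. There is a constant $C>0$ such that, whenever $\|q\|_*<\infty$, some Borel function $s_q$ satisfies $\sup|s_q|\le C\|q\|_*$ and $A_{s_q}\ge q$ on $\Re$.

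\begin{proof}
The function $A_{s_0}$ is non-negative, and it is bounded away from zero on some interval. Hence a suitable multiple $\bar s$ of a finite sum of translates of $s_0$ satisfies $A_{\bar s}\ge I_{[0,1]}$. Take $C=\sup|\bar s|$ and $s_q(t)=\sum_j\big(\sup_{[j,j+1]}q\big)\,\bar s(t-j)$. The series converges uniformly, so $A_{s_q}$ may be computed term by term.
\end{proof}

\subsection{\textbf{The Largest Gain}}

The following theorem is a converse to Lemma 3.2. Two errors arise in passing from $A_s$ to the gain of an estimator: a correction must have positive size, and its direction cannot be a fraction. Since $A_s$ may vanish or decay very fast, it is not enough to make these errors uniformly small. We bound them by a function that does not depend on the directions chosen, and use Lemma 3.3 to compensate for that function in advance. The replacement of fractional values by rapid oscillation is in the spirit of Dvoretzky et al. (1951).

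\head{Theorem 3.1.1.} Suppose that (C1) holds. For every $s\in\mathcal S$ and $\eta\in(0,1)$ there is a Borel function $\phi$, with $|\phi|\le\eta$, such that
\[
\Delta_W(\delta_\phi;\lambda)>(1-\eta)A_s(\lambda)\qquad\text{for every }\lambda\in\Re\text{ and every general loss }W .
\]

\begin{proof}
\emph{Step 1: the error due to the size of the correction.} For $\varepsilon>0$, put
\[
a_\varepsilon(\lambda)=P[\,|U|<\varepsilon,\ 0\le T+\lambda<1\,].
\]
If $\lambda\in[j,j+1]$, this event implies $T\in[-j-1,-j+1)$. These intervals cover the line twice, so $\|a_\varepsilon\|_*\le2P[|U|<\varepsilon]$. This tends to $0$ with $\varepsilon$.

\emph{Step 2: the error due to oscillation.} For $h>0$, put
\[
\omega_h(t)=\frac1h\int_{-h}^h|k(t)-k(t+y)|\,dy,\qquad b_h(\lambda)=\int_0^1\omega_h(t-\lambda)\,dt .
\]
As in Step 1, $\|b_h\|_*\le2\|\omega_h\|_1$. This tends to $0$ with $h$, because translation is continuous in $L^1$. If $J$ is an interval of length $h$, and $v$ satisfies $|v|\le2$ and $\int_Jv=0$, then
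\begin{equation}\label{osc}
\begin{split}
\Big|\frac12\int_Jv(t)k(t-\lambda)\,dt\Big|&=\frac1{2h}\Big|\int_J\int_Jv(t)\{k(t-\lambda)-k(t'-\lambda)\}\,dt'\,dt\Big|\\
&\le\int_J\omega_h(t-\lambda)\,dt .
\end{split}
\end{equation}

\emph{Step 3: compensation.} Let $C$ be the constant of Lemma 3.3. By Steps 1 and 2 we can choose $\varepsilon_n\in(0,\eta]$ and $h_n\in\{1,\frac12,\frac13,\dots\}$, for $n\in\mathbb Z$, so that
\[
q_1(\lambda)=\sum_{n\in\mathbb Z}\{a_{\varepsilon_n}(\lambda-n)+b_{h_n}(\lambda-n)\}
\]
satisfies $\|q_1\|_*\le\eta/(2C)$. Let $q_0$ be a positive multiple of $e^{-|\lambda|}$ with $\|q_0\|_*\le\eta/(2C)$. Put $q=q_0+q_1$ and $s'=(1-\eta)s+s_q$. Then $s'\in\mathcal S$ and
\begin{equation}\label{comp}
A_{s'}\ge(1-\eta)A_s+q_0+q_1 .
\end{equation}

\emph{Step 4: the estimator.} Divide each $[n,n+1)$ into intervals of length $h_n$. On each such interval $J$, let $\tilde s$ equal $1$ on an initial subinterval and $-1$ on the rest, with the dividing point chosen so that $\int_J\tilde s=\int_Js'$. Put $\phi=\varepsilon_n\tilde s$ on $[n,n+1)$. By \eqref{sand},
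\[
\Delta_W(\delta_\phi;\lambda)\ge A_{\tilde s}(\lambda)-\sum_na_{\varepsilon_n}(\lambda-n).
\]
Summing \eqref{osc} over the intervals $J$, with $v=\tilde s-s'$, gives
\[
A_{\tilde s}(\lambda)\ge A_{s'}(\lambda)-\sum_nb_{h_n}(\lambda-n).
\]
Together with \eqref{comp}, these inequalities yield $\Delta_W(\delta_\phi;\lambda)\ge(1-\eta)A_s(\lambda)+q_0(\lambda)$. Since $q_0>0$, the result follows.
\end{proof}

In particular, the estimator in Theorem 3.1.1 is an unrestricted improvement whenever $A_s\ge0$ on $\Re$. This explains the meaning of (C1).

\head{Corollary 3.1.1.} The following are equivalent: (a) condition (C1) holds; (b) an unrestricted improvement exists; (c) under some general loss, some equivariant estimator is nearer than $\delta_0$ on $\Re^2$.

\begin{proof}
Theorem 3.1.1 with $s=0$ shows that (a) implies (b), and (b) trivially implies (c). If $\delta_\phi$ is as in (c), then $s_0=\sgn\phi$ satisfies (C1), by \eqref{sand}.
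\end{proof}

We can now evaluate the largest gain of any prescribed shape.

\head{Theorem 3.1.2.} Let $g:[0,\infty)\to[0,\infty)$, $g\not\equiv0$, and put
\[
V(g)=\inf_\pi\ \frac{\int_{-\infty}^\infty\big|\int k(t-\lambda)\,\pi(d\lambda)\big|\,dt}{2\int g\,d\pi},
\]
where $\pi$ runs over the finitely supported probability measures on $[0,\infty)$ with $\int g\,d\pi>0$. In every model, $V_W(g)\le V(g)$ for every general loss $W$. If (C1) holds, then $V_W(g)=V(g)$ and, for each $c\in[0,V(g))$, a single equivariant estimator guarantees $cg$ under all general losses.

\begin{proof}
Write $k_\pi(t)=\int k(t-\lambda)\,\pi(d\lambda)$. Then
\begin{equation}\label{dual}
\max_{s\in\mathcal S}\int A_s\,d\pi=\max_{s\in\mathcal S}\ \tfrac12\int s\,k_\pi=\tfrac12\|k_\pi\|_1 .
\end{equation}
If some estimator guarantees $cg$, then Lemma 3.2 and \eqref{dual} give $c\int g\,d\pi\le\frac12\|k_\pi\|_1$. Hence $V_W(g)\le V(g)$.

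For the converse, regard $\mathcal S$ as the weak$^*$ compact unit ball of $L^\infty(\Re)$. Each map $s\mapsto A_s(\lambda)$ is linear and continuous on it. For a finite set $\Lambda\subset[0,\infty)$, the vectors $(A_s(\lambda)-V(g)g(\lambda))_{\lambda\in\Lambda}$, $s\in\mathcal S$, therefore form a compact convex set.

Suppose that this set misses the non-negative orthant. Strict separation then gives a probability measure $\pi$ on $\Lambda$ with $\max_s\int A_s\,d\pi<V(g)\int g\,d\pi$. By \eqref{dual} the left side is $\frac12\|k_\pi\|_1\ge0$. So $\int g\,d\pi>0$, and the definition of $V(g)$ is contradicted.

Thus any finite number of the closed conditions $A_s(\lambda)\ge V(g)g(\lambda)$ can be met. By compactness, some $s\in\mathcal S$ meets them for all $\lambda\ge0$. Under (C1), Theorem 3.1.1 applied to this $s$ completes the proof.
\end{proof}

The next corollary gives explicit answers. Write $V_L=V(I_{[0,L]})$. Under (C1), this is the supremum of the margins that can be kept up on $0\le\lambda\le L$ by an estimator whose gain is non-negative on $\Theta_0$.

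\head{Corollary 3.1.2.} Suppose that (C2) holds, and fix any general loss.
\begin{enumerate}
\item[(a)] The supremum of $\int_0^\infty g$, over all measurable $g$ guaranteed by some estimator, is $B$. It remains $B$ if only unrestricted improvements are allowed.
\item[(b)] If $B<\infty$ and $g\not\equiv0$ is non-increasing, then $V(g)>0$ if and only if $\int_0^\infty g<\infty$.
\item[(c)] $LV_L\to B$ as $L\to\infty$.
\item[(d)] If (C3) holds, then $V(I_{\{\lambda_0\}})=K^*$ for every $\lambda_0\ge0$.
\item[(e)] If $|K|$ is log-concave, then for every $L>0$
\[
\Big(\frac LB+\frac1{K^*}\Big)^{-1}\le V_L\le\min\Big\{\frac BL,\ K^*\Big\}.
\]
\end{enumerate}

\begin{proof}
We may assume $K\ge0$. By \eqref{mu} and Theorem 3.1.1, for every probability measure $\mu$ and every $\eta\in(0,1)$, some unrestricted improvement has gain exceeding
\begin{equation}\label{low}
(1-\eta)\int K(a-\lambda)\,\mu(da),\qquad\lambda\in\Re .
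\end{equation}

(a) The upper bound follows from Lemma 3.2 and \eqref{area}. For the lower bound, let $\mu$ be the unit mass at $a$. Then $\int_0^\infty K(a-\lambda)\,d\lambda=\int_{-\infty}^aK$, which tends to $B$ as $a\to\infty$.

(b) Necessity follows from (a). If $g$ is integrable, its extension by zero to $\Re$ has $\|g\|_*<\infty$. By Lemma 3.3, $A_s\ge cg$ for some $s\in\mathcal S$ and $c>0$, and Theorem 3.1.1 applies.

(c) By (a), $LV_L\le B$. Taking $\mu$ uniform on $[-a,L+a]$ in \eqref{low} gives $V_L\ge(L+2a)^{-1}\int_{-a}^aK$. Let $L\to\infty$ and then $a\to\infty$.

(d) For the upper bound, take $\pi$ to be the unit mass at $\lambda_0$ and use \eqref{peak}. For the lower bound, take $\mu$ to be the unit mass at $t_0+\lambda_0$.

(e) Here (C3) holds and $B<\infty$, and the upper bound follows from (a) and (d). Put
\[
\kappa(x)=K(t_0-x),\qquad c_+=\frac1{K^*}\int_0^\infty\kappa,\qquad c_-=\frac1{K^*}\int_{-\infty}^0\kappa .
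\]
Then $\kappa(0)=K^*$ and $c_++c_-=B/K^*$. Log-concavity gives $\kappa(x+y)\kappa(0)\le\kappa(x)\kappa(y)$ whenever $xy\ge0$. Integrating over $y$, we obtain, for $0\le\lambda\le L$,
\[
\int_\lambda^\infty\kappa\le c_+\kappa(\lambda),\qquad\int_{-\infty}^{\lambda-L}\kappa\le c_-\kappa(\lambda-L).
\]
Therefore
\[
\int_0^L\kappa(\lambda-x)\,dx+c_+\kappa(\lambda)+c_-\kappa(\lambda-L)\ge B,\qquad0\le\lambda\le L .
\]
Take Lebesgue measure on $[t_0,t_0+L]$, add the masses $c_+$ at $t_0$ and $c_-$ at $t_0+L$, and divide by the total mass $L+B/K^*$. With this $\mu$, \eqref{low} gives the lower bound.
\end{proof}

\subsection{\textbf{The Gain from Truncation}}

Garg and Misra (2022) choose functions $l$ and $u$ with $l(t)\le m+M(t-\lambda)\le u(t)$ for all $\lambda\ge0$. Starting from $\delta_0=X_i-m$, they move $m$ to, or towards, the interval $[l(D),u(D)]$ when it lies outside that interval. All the estimators so obtained (their Corollaries 3.1.1, 3.1.2, 3.2.1 and 3.2.2, applied to the PNLEE) belong to the following class.

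\head{Definition 3.2.1.} The estimator $\delta_\phi$ is a \emph{truncation estimator} if $\phi(t)\ne0$ implies $\phi(t)M(t')>0$ for all $t'\in\mathcal T$ with $t'\le t$.

\head{Theorem 3.2.1.} Let $\delta_\phi$ be a truncation estimator and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] In every model, $\Delta_W(\delta_\phi;\lambda)\le\frac14\|k\|_1\le\frac14$ for all $\lambda\ge0$ and all general losses $W$. Thus the GPN of $\delta_\phi$ relative to $\delta_0$ is at most $3/4$ on $\Theta_0$.
\item[(b)] If (C1) holds, there is an equivariant estimator $\delta^*$ such that, for all $\lambda\ge0$ and all general losses $W$,
\begin{equation}\label{double}
\Delta_W(\delta^*;\lambda)>(2-\eta)\max\{0,\Delta_W(\delta_\phi;\lambda)\}.
\end{equation}
\item[(c)] If (C3) holds, then $\Delta_W(\delta_\phi;\lambda)\le\frac12|K(t_0-\lambda)|$ for all $\lambda\ge0$. Moreover, a single unrestricted improvement $\delta^*$ satisfies \eqref{double} for all truncation estimators.
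\item[(d)] The constant $3/4$ cannot be lowered and the constant $2$ cannot be raised, even if attention is confined to bivariate normal models and absolute error loss.
\end{enumerate}

\begin{proof}
Let $\mathcal D$ be the interval $\mathcal T+[0,\infty)$, and put $s=I_{\mathcal D}\sgn\phi$. For $\lambda\ge0$ we have $D\in\mathcal D$ almost surely, so \eqref{sand} gives $\Delta_W(\delta_\phi;\lambda)\le A_s(\lambda)$. By \eqref{Mk},
\begin{equation}\label{sk}
s(t)k(t')\ge0\qquad\text{whenever }t'\le t .
\end{equation}
In particular, $A_s(\lambda)\ge0$ for $\lambda\ge0$.

(a) Given $t_1,t_2\in\mathcal D$, there is $t'\in\mathcal T$ with $t'\le\min\{t_1,t_2\}$. If $\phi(t_1)$ and $\phi(t_2)$ are non-zero, both have the sign of $M(t')$. Hence $s$ takes its values in $\{0,c\}$ for one $c\in\{-1,1\}$. Then $s'=2s-c$ belongs to $\mathcal S$, and $2A_s=A_{s'}\le\frac12\|k\|_1$.

(b) Apply Theorem 3.1.1 to $s'$, with $\eta/2$ in place of $\eta$.

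(c) If $s(t)\ne0$, then \eqref{sk} shows that $|K|$ is non-decreasing on $(-\infty,t]$. Since $t_0$ is the largest maximizer of $|K|$, this forces $t\le t_0$. Hence, for $\lambda\ge0$,
\[
A_s(\lambda)\le\tfrac12\int_{-\infty}^{t_0-\lambda}|k|=\tfrac12|K(t_0-\lambda)| .
\]
By \eqref{low}, some unrestricted improvement has gain exceeding $(1-\eta/2)|K(t_0-\lambda)|$ everywhere.

(d) This is shown in Example 3.2.1(ii).
\end{proof}

We now apply these results to the two location models considered by Garg and Misra.

\head{Example 3.2.1.} Let $(Z_1,Z_2)$ be bivariate normal, with zero means, known variances $\sigma_1^2,\sigma_2^2$ and known correlation $\rho\in(-1,1)$. Then $\delta_0=X_i$. Let $\tau^2=\sigma_1^2+\sigma_2^2-2\rho\sigma_1\sigma_2$, let $\gamma$ be the correlation of $U$ and $T$, and put
\[
r=|\gamma|=|\sigma_i-\rho\sigma_{3-i}|/\tau .
\]
We have $M(t)=\gamma\sigma_it/\tau$. If $r=0$, then $k=0$ and no positive gain can be guaranteed. Assume $r>0$, so that (C3) holds with $t_0=0$.

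Put $Y=D/(\gamma\tau)$, $U_0=U/\sigma_i$ and $\xi=Y-U_0$. Then $\xi$ is normal with mean $\lambda/(\gamma\tau)$, and is independent of the standard normal variable $U_0$. If $\Phi$ denotes the distribution function of $U_0$, then $\frac12E[\sgn(YU_0)\mid\xi]=\Phi(-|\xi|)$. By \eqref{mu},
\begin{equation}\label{Knormal}
|K(-\lambda)|=\tfrac12E\sgn(YU_0)=E\,\Phi(-|\xi|).
\end{equation}
Hence $|K|$ is even and, by Proposition 2.1, log-concave. Recall Sheppard's formula: the product of two centred, jointly normal variables with correlation $c$ has expected sign $\frac2\pi\arcsin c$. Putting $\lambda=0$ in \eqref{Knormal}, and then integrating \eqref{Knormal} over $\lambda$, we get
\[
K^*=\frac1\pi\arcsin r,\qquad B=\sqrt{2/\pi}\;|\sigma_i-\rho\sigma_{3-i}| .
\]

\noindent\textbf{(i)} On $\lambda\ge0$, the gain of a truncation estimator is at most $\frac12|K(-\lambda)|\le\frac12\Phi(-\lambda/\tau)$. Its area is therefore at most $B/4$, a quarter of the supremum. Its margin on $[0,L]$ is at most $\frac12\Phi(-L/\tau)$, whereas $V_L\sim B/L$.

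\medskip\noindent\textbf{(ii)} The restricted MLE is the truncation estimator $X_i-M(D)I(D<0)$. Under absolute error loss, its gain at $\lambda=0$ is
\[
\tfrac12E\big[I(T<0)\sgn\{M(T)(U-M(T)/2)\}\big]=\frac1{2\pi}\arcsin\frac r{\sqrt{4-3r^2}},
\]
by symmetry and Sheppard's formula. If $\rho=0$ and $\sigma_{3-i}/\sigma_i\to0$, then $r\to1$ and this gain tends to $1/4$. Since no gain exceeds $1/2$, Theorem 3.2.1(d) follows.

\medskip\noindent\textbf{(iii)} In this model the factor $2$ can be approached by an explicit continuous estimator. We apply the shrinkage function of Efron (1975) to $Y$. For $0<\varepsilon\le1$, let
\[
\phi(D)=\varepsilon\,\sigma_i\,\sgn(Y)\min\{|Y|,\Phi(-|Y|)\}.
\]
On the event $\{0<U/\phi(D)<1\}$, the variable $U_0$ has the sign of $Y$ and $|U_0|<|Y|$. So $\xi$ has the same sign and $|\xi|<|Y|$, whence $0<U_0\sgn\xi<\varepsilon\Phi(-|\xi|)$. Given $\xi$, the last event has probability at most $\varepsilon\Phi(-|\xi|)/\sqrt{2\pi}$. By \eqref{sand} and \eqref{Knormal},
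\[
\Delta_W(\delta_\phi;\lambda)\ge\big(1-\varepsilon/\sqrt{2\pi}\big)\,|K(-\lambda)|>0,\qquad\lambda\in\Re .
\]
Thus $\delta_\phi$ is an unrestricted improvement. Throughout $\Theta_0$, its gain is at least $2-\varepsilon\sqrt{2/\pi}$ times that of the restricted MLE.

\head{Example 3.2.2.} Let $Z_1$ and $Z_2$ be independent exponential variables with known means $\sigma_1$ and $\sigma_2$. By Lemma 2.1(b), $|K|$ is log-concave and (C3) holds. All parts of Corollary 3.1.2 apply, with
\begin{equation}\label{expo}
B=E|Z_i-\sigma_i\ln2|=\sigma_i\ln2,\qquad K^*=1-2^{-\sigma_i/(\sigma_1+\sigma_2)} .
\end{equation}
To verify the value of $K^*$ we may, by symmetry, take $i=1$. Let $d$ be the median of the exponential distribution with rate $1/\sigma_1+1/\sigma_2$. Then $m+M(t)=\max\{-t,0\}+d$, so $t_0=d-m<0$. By \eqref{indep},
\[
K(t_0)=P[Z_2<d]+e^{t_0/\sigma_1}E\big[\sgn(Z_2-d)\,e^{-Z_2/\sigma_1}\big].
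\]
The last expectation vanishes by the choice of $d$, and $P[Z_2<d]=1-2^{-\sigma_1/(\sigma_1+\sigma_2)}$.

\subsection{\textbf{The Role of the Order Restriction}}

By Theorem 3.2.1(c), under single crossing the gain from truncation can be exceeded without assuming $\theta_1\le\theta_2$. We now show that no other use of this assumption can raise the supremum of the gain either.

\head{Theorem 3.3.1.} Suppose that (C3) holds and that some estimator guarantees $g$ under some general loss. Then, for every $\eta\in(0,1)$, there is an unrestricted improvement that guarantees $(1-\eta)g$ under all general losses. In particular, $V_W(g)$ is unchanged if the estimators in Definition 2.2 are also required to have positive gain on the whole of $\Re^2$.

\begin{proof}
By Lemma 3.2, some $s\in\mathcal S$ has $A_s\ge g$ on $[0,\infty)$. We may assume that $k\ge0$ a.e. to the left of $t_0$ and $k\le0$ a.e. to the right. Put $s^*(t)=1$ for $t<t_0$ and $s^*(t)=s(t)$ for $t\ge t_0$. Consider two cases.

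\noindent Case 1: $\lambda\ge0$. Here $k(t-\lambda)\ge0$ for almost all $t<t_0$, and so
\[
A_{s^*}(\lambda)=A_s(\lambda)+\tfrac12\int_{-\infty}^{t_0}\{1-s(t)\}k(t-\lambda)\,dt\ge g(\lambda).
\]
Case 2: $\lambda<0$. Here $k(t-\lambda)\le0$ for almost all $t\ge t_0$. Since $\int k=0$,
\[
A_{s^*}(\lambda)=A_{s^*-1}(\lambda)=\tfrac12\int_{t_0}^\infty\{s(t)-1\}k(t-\lambda)\,dt\ge0 .
\]
The result follows on applying Theorem 3.1.1 to $s^*$.
\end{proof}

For models that need not have a single crossing, the next theorem reduces (C1) to the computation of one covariance. The construction in its proof is the local inversion argument from Wiener's Tauberian theory (see Rudin (1962)).

\head{Theorem 3.3.2.} Suppose that $E|T|<\infty$, and put $\beta=E[T\sgn U]$. Then (C1) holds if and only if $\beta\ne0$. For every general loss $W$, the supremum of $\int_{-\infty}^\infty\Delta_W(\delta;\lambda)\,d\lambda$, over the equivariant estimators whose gain is non-negative on $\Re$, is $|\beta|$.

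\begin{proof}
Since $K(t)=E[\sgn(U)\{I(T\le t)-I(0\le t)\}]$, we have $K\in L^1$ and $\int K=-\beta$. For $v\in L^1$ and $R>0$, write $v_R(x)=v(x/R)/R$. For any $Q\in L^1$, dominated convergence gives
\begin{equation}\label{dil}
\Big\|Q*v_R-\Big(\int Q\Big)v_R\Big\|_1\le\int|Q(y)|\,\|v(\cdot-y/R)-v\|_1\,dy\to0\qquad(R\to\infty).
\end{equation}

Let $s\in\mathcal S$ have $A_s\ge0$ on $\Re$, and put $G(a)=\frac12\int s(t)K(t-a)\,dt$. By \eqref{area}, the bounded function $G$ is non-increasing and $\int A_s=G(-\infty)-G(\infty)$. With $v=I_{[0,1]}$, \eqref{dil} gives
\[
|G(\infty)|=\lim_{R\to\infty}\Big|\frac1R\int_0^RG\Big|\le\lim_{R\to\infty}\tfrac12\|K*v_R\|_1=\tfrac12|\beta| .
\]
Likewise $|G(-\infty)|\le|\beta|/2$, and so $\int A_s\le|\beta|$. By \eqref{sand}, this proves the upper bound. As $A_s$ is continuous, it also shows that (C1) fails when $\beta=0$. In that case the supremum $0$ is attained by $\delta_0$.

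Now let $\beta\ne0$ and put $Q(x)=-K(-x)/\beta$, so that $\int Q=1$. Choose a real $v\in L^1$ whose Fourier transform equals $1$ on $[-1,1]$. Let $J$ be the Fej\'er density, whose Fourier transform vanishes outside $[-1,1]$. Put $w=v_R-Q*v_R$. By \eqref{dil}, $\|w\|_1\to0$ as $R\to\infty$. For large $R$ we may therefore define
\[
\nu=J_R+J_R*w+J_R*w*w+\cdots,\qquad\|\nu\|_1\le(1-\|w\|_1)^{-1}.
\]
On the support of $\widehat{J_R}$ we have $1-\widehat w=\widehat Q$, and hence $Q*\nu=J_R$. Let $\mu$ have the density $-\sgn(\beta)\,\nu/\|\nu\|_1$. By \eqref{mu},
\[
A_{s_\mu}=|\beta|\,J_R/\|\nu\|_1\ge0,\qquad\int A_{s_\mu}\ge|\beta|\,(1-\|w\|_1).
\]
Thus (C1) holds, and Theorem 3.1.1 shows that the bound $|\beta|$ is approached.
\end{proof}

In some models the order restriction is indispensable.

\head{Example 3.3.1.} Let $T$ and $N$ be independent standard normal variables, let $Z_1=T^2+N$ and $Z_2=Z_1+T$, and take $i=1$. Then $m>0$ and $M(t)=t^2-m$. The method of Garg and Misra gives $\delta_\phi$ with $\phi(t)=M(t)I(t<-\sqrt m)$. If $\lambda\ge0$ and $D=t<-\sqrt m$, then $U$ is conditionally normal with mean $M(t-\lambda)>\phi(t)/2$. Under absolute error loss, $\delta_\phi$ therefore has positive gain at every $\lambda\ge0$.

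On the other hand, $\beta=0$ by symmetry in $T$, so (C1) fails. By Lemma 3.2, an estimator whose gain is non-negative on $\Re^2$ can guarantee only $g\equiv0$. Hence (C3) cannot be omitted from Theorem 3.3.1.

\medskip
Even under (C3), the order restriction affects the size of the corrections that can be made. The last result of this section shows that the small corrections used above are, in a sense, unavoidable.

\head{Theorem 3.3.3.} Suppose that $B<\infty$, that $m$ is the only median of $Z_i$, and that the general loss $W$ is even. Let $\Delta_W(\delta_\phi;\lambda)\ge0$ for all $\lambda\in\Re$, and let $\varepsilon>0$. Then $\{t:|\phi(t)|\ge\varepsilon\}$ has finite Lebesgue measure. If $|\phi|$ takes no value in $(0,\varepsilon)$, then $\phi=0$ a.e.

\begin{proof}
Put $s=\sgn\phi$ and $c(x)=P[0<U/x<1/2]$. Since $W$ is even and $(U,T)$ has a density,
\[
A_s(\lambda)=\Delta_W(\delta_\phi;\lambda)+P\big[0<U/\phi(T+\lambda)<1/2\big].
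\]
Both terms on the right are non-negative. Integrating over $\lambda$, and using Tonelli's theorem and \eqref{area}, we get
\begin{equation}\label{cost}
\int c(\phi(t))\,dt\le\int A_s(\lambda)\,d\lambda\le B .
\end{equation}
Since the median is unique, $c(x)\ge\min\{c(\varepsilon),c(-\varepsilon)\}>0$ for $|x|\ge\varepsilon$. This proves the first assertion. If $|\phi|$ takes no value in $(0,\varepsilon)$, it follows that $s\in L^1$. Then $\int A_s=\frac12\int s\int k=0$, and \eqref{cost} gives $\phi=0$ a.e.
\end{proof}

There is no such limitation on $\Theta_0$. In Example 3.2.1, the correction $\phi(t)=M(t)I(t<-1)$ is bounded away from zero wherever it is non-zero. Its gain under absolute error loss is positive for all $\lambda\ge0$, by the conditioning argument of Example 3.3.1.

\section{\textbf{Attainable Gains for Restricted Scale Parameters}}

Let $\mathbf X$ have the p.d.f. $(\theta_1\theta_2)^{-1}f(x_1/\theta_1,x_2/\theta_2)$ on $(0,\infty)^2$, and let the restriction be $0<\theta_1\le\theta_2$. Put $Z_j=X_j/\theta_j$, and let $m$ be a median of $Z_i$. The PNSEE is $\delta_0=X_i/m$. Estimators are now positive, and equivariance refers to a common change of scale. A general loss has the form $W(a/\theta_i)$, where $W\ge0$ vanishes at $1$, decreases strictly on $(0,1)$ and increases strictly on $(1,\infty)$.

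\head{Theorem 4.1.} The lemmas, theorems and corollaries of Sections 2 and 3 hold for the scale problem, with
\[
U=\ln\frac{Z_i}m,\qquad T=\ln\frac{Z_2}{Z_1},\qquad\lambda=\ln\frac{\theta_2}{\theta_1},\qquad\delta_\phi=\delta_0\exp\Big\{-\phi\Big(\ln\frac{X_2}{X_1}\Big)\Big\}.
\]
Here the unrestricted space is $(0,\infty)^2$, assumptions of log-concavity or normality refer to $\ln Z_1$ and $\ln Z_2$, and $B=E|\ln(Z_i/m)|$ in the independent case.

\begin{proof}
The vector $(\ln X_1,\ln X_2)$ follows a location model with parameters $\ln\theta_1$ and $\ln\theta_2$, and its PNLEE is $\ln\delta_0$. The maps $\delta\mapsto\ln\delta$ and $W\mapsto W\circ\exp$ are bijections between the estimators, and between the general losses, of the two problems. They preserve equivariance and the GPN.
\end{proof}

Medians commute with the logarithm. Hence the improvements over the PNSEE in Corollaries 4.1.1, 4.1.2, 4.2.1 and 4.2.2 of Garg and Misra (2022) are truncation estimators, and their GPN relative to the PNSEE is at most $3/4$.

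\head{Example 4.1.} Let $Z_1$ and $Z_2$ be independent gamma variables with known shape parameters $\alpha_1,\alpha_2>0$. The density of $\ln Z_j$ is proportional to $\exp(\alpha_jz-e^z)$, which is log-concave. So (C3) holds and $B<\infty$, and we have the following conclusions.

\noindent\textbf{(i)} The gain of the truncated PNSEE can be multiplied by any factor less than $2$, throughout $\theta_1\le\theta_2$, by an estimator that also beats the PNSEE when $\theta_1>\theta_2$.

\noindent\textbf{(ii)} The best margin over $1\le\theta_2/\theta_1\le R$ is asymptotic to $E|\ln(Z_i/m)|/\ln R$ as $R\to\infty$.

\noindent\textbf{(iii)} For $a>0$, a positive multiple of $\{1+\ln(\theta_2/\theta_1)\}^{-a}$ can be guaranteed if and only if $a>1$.

\head{Example 4.2.} Let $Z_1$ and $Z_2$ be independent, with densities $\alpha_jz^{\alpha_j-1}$ on $(0,1)$. Then $-\ln Z_j$ is exponential with mean $1/\alpha_j$, and conclusions (i)--(iii) of Example 4.1 hold again. Changing the signs of both $U$ and $T$ replaces $K(t)$ by $K(-t)$. Hence \eqref{expo} gives
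\[
B=\frac{\ln2}{\alpha_i},\qquad K^*=1-2^{-\alpha_{3-i}/(\alpha_1+\alpha_2)} .
\]

\section{\textbf{Numerical Comparison}}

Table 1 of Garg and Misra (2022) reports simulated GPN values of the restricted MLE of the smaller normal mean relative to the PNLEE, under absolute error loss, at seven values of $\lambda$ in $[0,3]$. Table 1 below gives the range of their values for each of their six configurations. Its last three columns are computed from the formulas in Example 3.2.1. They show the ceiling $\frac12+\frac12K^*$ for truncation, the supremum $\frac12+K^*$ at a single $\lambda$, and the level $\frac12+(3/B+1/K^*)^{-1}$, rounded down. By Corollary 3.1.2(e) and Theorem 3.3.1, an unrestricted improvement attains this last level throughout $[0,3]$.

\begin{table}[h]
\centering
\caption{GPN relative to the PNLEE in the bivariate normal model}
\begin{tabular}{@{}ccccc@{}}
\toprule
 & Restricted MLE & Ceiling for & Supremum at & Attainable on\\
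$(\sigma_1,\sigma_2,\rho)$ & (simulated) & truncation & a single $\lambda$ & all of $[0,3]$\\
\midrule
$(3,0.5,-0.9)$ & 0.584--0.743 & 0.740 & 0.980 & 0.815\\
$(0.5,5,-0.5)$ & 0.548--0.577 & 0.596 & 0.693 & 0.655\\
$(1,1,0)$      & 0.507--0.609 & 0.625 & 0.750 & 0.628\\
$(15,2,0.2)$   & 0.708--0.722 & 0.729 & 0.958 & 0.909\\
$(1,30,0.5)$   & 0.535--0.557 & 0.579 & 0.657 & 0.650\\
$(30,1,0.9)$   & 0.732--0.753 & 0.748 & 0.995 & 0.965\\
\bottomrule
\end{tabular}
\end{table}

We make two observations.

\noindent(i) The largest simulated values lie close to the ceiling for truncation. In two rows they exceed it, by about $0.003$ and $0.005$, which is of the order of the simulation error with $10{,}000$ replications.

\noindent(ii) In every row, an estimator that does not need the order restriction keeps up, on the whole of $[0,3]$, a GPN that no truncation estimator reaches at any $\lambda\ge0$.

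\begin{thebibliography}{99}

\bibitem{CFS} Chang, Y.-T., Fukuda, K. and Shinozaki, N. (2017). Estimation of two ordered normal means when a covariance matrix is known. \emph{Statistics} 51, 1095--1104.

\bibitem{DS} David, H. T. and Salem, A. S. (1991). Three shrinkage constructions for Pitman-closeness in the one-dimensional location case. \emph{Comm. Statist. Theory Methods} 20.

\bibitem{DWW} Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.} 22, 1--21.

\bibitem{E} Efron, B. (1975). Biased versus unbiased estimation. \emph{Adv. Math.} 16, 259--277.

\bibitem{GM} Garg, N. and Misra, N. (2022). A unified study for estimation of order restricted location/scale parameters under the generalized Pitman nearness criterion. arXiv:2209.10803.

\bibitem{GS} Ghosh, M. and Sen, P. K. (1989). Median unbiasedness and Pitman closeness. \emph{J. Amer. Statist. Assoc.} 84, 1089--1091.

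\bibitem{GuS} Gupta, R. D. and Singh, H. (1992). Pitman nearness comparisons of estimates of two ordered normal means. \emph{Austral. J. Statist.} 34, 407--414.

\bibitem{KMS} Keating, J. P., Mason, R. L. and Sen, P. K. (1993). \emph{Pitman's Measure of Closeness: A Comparison of Statistical Estimators}. SIAM, Philadelphia.

\bibitem{Ku} Kubokawa, T. (1991). Equivariant estimation under the Pitman closeness criterion. \emph{Comm. Statist. Theory Methods} 20, 3499--3523.

\bibitem{ML} Ma, T. and Liu, S. (2014). Pitman closeness of the class of isotonic estimators for ordered scale parameters of two Gamma distributions. \emph{Statist. Papers} 55, 615--625.

\bibitem{MP} Mondal, S. and Patra, L. K. (2026). Estimation of the entropy of normal populations under prior information. arXiv:2603.07971.

\bibitem{N} Nayak, T. K. (1990). Estimation of location and scale parameters using generalized Pitman nearness criterion. \emph{J. Statist. Plann. Inference} 24, 259--268.

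\bibitem{PPBG} Patra, L. K., Petropoulos, C., Bajpai, S. and Garg, N. (2024). Estimating location parameters of two exponential distributions with ordered scale parameters. arXiv:2411.05487.

\bibitem{Pi} Pitman, E. J. G. (1937). The ``closest'' estimates of statistical parameters. \emph{Proc. Cambridge Philos. Soc.} 33, 212--222.

\bibitem{Pr} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem{RKM} Rao, C. R., Keating, J. P. and Mason, R. L. (1986). The Pitman nearness criterion and its determination. \emph{Comm. Statist. Theory Methods} 15, 3173--3191.

\bibitem{RHS} Robert, C. P., Hwang, J. T. G. and Strawderman, W. E. (1993). Is Pitman closeness a reasonable criterion? \emph{J. Amer. Statist. Assoc.} 88, 57--63.

\bibitem{RWD} Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley, Chichester.

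\bibitem{Ru} Rudin, W. (1962). \emph{Fourier Analysis on Groups}. Interscience, New York.

\bibitem{vE} van Eeden, C. (2006). \emph{Restricted Parameter Space Estimation Problems}. Lecture Notes in Statistics 188, Springer, New York.

\bibitem{Y} Yoo, S. (1993). \emph{On Pitman Domination}. Ph.D. dissertation, Iowa State University.

\bibitem{YD} Yoo, S. and David, H. T. (1995). Three remarks on Pitman domination. \emph{J. Korean Statist. Soc.} 24.

\end{thebibliography}
\end{document}
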